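# On making restless bandit heuristics robust to uncertainty in the models of the arms

Claude

*Autonomous unpublished manuscript*

**Abstract**
Restless multi-armed bandits (RMAB) are usually controlled by heuristics designed for a nominal model. A heuristic can lose a constant amount per arm when the model of each arm is only slightly wrong. We show that this loss can be avoided. Suppose that the nominal arms are finite and that the feasible actions do not depend on the state. Given black-box access to any Markov heuristic, we construct a policy that runs in polynomial time per period. In every true model, it earns at least the nominal value of the heuristic, less a sum of single-arm error terms and an arbitrarily small simulation error. The error terms do not depend on the heuristic and cannot be reduced in general. The policy knows neither the true model nor the size of the errors. With $n$ arms and the other parameters fixed, it calls the heuristic $\tilde O(n^3)$ times per period. Among policies that play only actions returned by the heuristic, $\Omega(n^2)$ calls are necessary, and exponentially many are necessary without memory. For stochastically monotone arms with a least favorable model, the construction reduces robust planning to nominal planning.

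**Keywords** Restless multi-armed bandits · Model mismatch · Robust Markov decision process · Rollout · Whittle index

## 1 Introduction

A policy for a Markov decision process (MDP) is designed for one model and used in another. Robust MDPs address this by optimizing against a set of models (Iyengar, 2005; Nilim & El Ghaoui, 2005). Certainty equivalence uses the optimal policy of a nominal model and relies on perturbation bounds (Whitt, 1978; Müller, 1997). Both approaches assume that a dynamic program can be solved.

This assumption fails in systems with many components. A standard example is the restless multi-armed bandit (RMAB), in which $n$ Markov arms compete for a limited number of activations (Whittle, 1988). The problem is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999), so one uses a heuristic, such as the Whittle index policy or a learned controller.

Sinha and Mahajan (2025) asked how much such a heuristic loses when the arms are misspecified, and sought an answer in terms of the errors of the individual arms. Their bound multiplies these errors by the span or the Lipschitz constant of the joint value function of the heuristic. This function has exponentially many arguments, and they approximate it by a neural network in their largest example. Some dependence on it is unavoidable. In Sect. 3.1, the Whittle index policy loses a constant per arm under arbitrarily small Wasserstein errors.

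This suggests a different question: *can an arbitrary heuristic be modified efficiently, without knowledge of the true model, so that it keeps its nominal performance and its sensitivity depends only on the individual arms?* We show that it can.

Earlier guarantees concern particular policies. Policies based on linear programming are asymptotically optimal in large discounted RMABs (Zhang & Frazier, 2022; Ghosh et al., 2023). Wu et al. (2026) analyze two specific average-reward policies on estimated models. For heterogeneous arms, their bound on the loss per arm is proportional to $n$ times the estimation error. Other work computes robust policies directly, by deep reinforcement learning for RMABs (Killian et al., 2022) or by linear programming for factored MDPs (Schnitzer et al., 2026). Herremans et al. (2026) add pessimistic rollouts to a trained agent. We know of no earlier result that gives a bound of the above kind for every heuristic.

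Our construction uses three existing ideas. Running a policy on a virtual copy of the arms is the basis of the method of Hong et al. (2023). Rollout for one component at a time is due to Bertsekas (2021). The closest technique comes from cryptography, where an attacker scans a random vector and overwrites a coordinate whenever this raises a conditional expectation by enough (Kalai et al., 2018; Mahloujifar & Mahmoody, 2019; Etesami et al., 2020). In that work, and in the transport algorithms of Beigi et al. (2025), the input has a law that the algorithm can sample. Here its law is unknown. The new ingredient is an objective whose maximum over the overwritten coordinate is as regular as a single arm, however irregular the heuristic may be.

For finite nominal arms and a state-independent set of feasible actions, we prove the following.

1. Every Markov heuristic can be converted into a polynomial-time policy whose loss is at most a sum of single-arm terms, plus an arbitrarily small simulation error (Theorem 1). One policy satisfies the total variation bound and, for Lipschitz or monotone arms, the corresponding sharper bounds. The performance bound is attained.
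2. If a policy plays only actions returned by the heuristic, such a guarantee requires $\Omega(n^2)$ calls per period. Without memory, it requires exponentially many (Theorem 2).
3. For monotone arms with a least favorable model, every nominal guarantee becomes a robust guarantee. We also give a bound that is free of $n$ under contamination and, under Lipschitz assumptions, bounds for average reward and for interacting arms.

Section 2 gives the model and the results, and Sect. 3 gives examples. The upper bounds are proved in Sect. 4, and Sect. 5 concludes. The lower bounds are proved in Appendix A.

### 1.1 Notation used

Superscripts index arms, bold letters denote vectors, and $[n]=\{1,\dots,n\}$. We write $x^{<i}=(x^1,\dots,x^{i-1})$ and define $x^{>i}$ similarly. For a distribution $\nu$ and a function $g$ on a finite set, $\nu g=\sum_x\nu(x)g(x)$ and $\operatorname{span}(g)=\max g-\min g$.

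The total variation distance is $d_{\rm TV}(\nu,\nu')=\max_C|\nu(C)-\nu'(C)|$, and $d_{\rm W}$ is the Wasserstein distance for a given metric. We use the standard inequalities

$$|(\nu-\nu')g|\le \operatorname{span}(g)\,d_{\rm TV}(\nu,\nu'),\qquad |(\nu-\nu')g|\le \operatorname{Lip}(g)\,d_{\rm W}(\nu,\nu'). \tag{1}$$

## 2 Problem formulation and main results

### 2.1 Restless multi-armed bandits

Arm $i\in[n]$ has a Borel state space $\mathsf S^i$, actions $\{0,1\}$, a transition kernel $p^i(\cdot\mid s,a)$ and a bounded measurable reward $r^i(s,a)$. In period $t$, the decision maker observes $\boldsymbol S_t$, chooses $\boldsymbol A_t$ from a fixed nonempty set $\mathsf A\subseteq\{0,1\}^n$, and receives $R_t=\sum_i r^i(S^i_t,A^i_t)$. The arms then move independently.

In the usual RMAB, $\mathsf A=\{\boldsymbol a:\sum_i a^i\le m\}$, but we need no structure on $\mathsf A$. For a discount factor $\gamma\in(0,1)$ and a policy $\pi$, which may be randomized and history dependent, let

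$$V^\pi(\boldsymbol s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tR_t\ \Big|\ \boldsymbol S_0=\boldsymbol s\Big],\qquad V^*=\sup_\pi V^\pi .$$

### 2.2 The nominal model and the heuristic

The decision maker does not know $p^i$ or $r^i$. For each arm, it has a nominal model with a state space $\hat{\mathsf S}^i$ of at most $K$ elements, a kernel $\hat p^i$ and a reward $\hat r^i\in[0,1]$. It also has a measurable aggregation map $\phi^i:\mathsf S^i\to\hat{\mathsf S}^i$.

We write $X^i_t=\phi^i(S^i_t)$, $\phi=(\phi^1,\dots,\phi^n)$ and $\hat r(\boldsymbol x,\boldsymbol a)=\sum_i\hat r^i(x^i,a^i)$. The image of $p^i(\cdot\mid s,a)$ under $\phi^i$ is denoted by $\tilde p^i(\cdot\mid s,a)$.

We represent each nominal kernel by a *simulator*: a map $F^i$ and a finitely valued noise $W^i$ such that $F^i(x,a,W^i)$ has law $\hat p^i(\cdot\mid x,a)$. The noises are independent across arms and periods. Inverse transform sampling gives such a representation of any kernel, with $O(K^2)$ noise values.

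A *heuristic* is any Markov policy $\hat\mu(\cdot\mid\boldsymbol z)$ for the nominal model, possibly randomized, with actions in $\mathsf A$. A *call* to the heuristic at $\boldsymbol z$ returns an independent sample from $\hat\mu(\cdot\mid\boldsymbol z)$. We denote its nominal value by $\hat V^{\hat\mu}$ and the optimal nominal value by $\hat V^*$. Certainty equivalence plays $\boldsymbol A_t\sim\hat\mu(\cdot\mid\boldsymbol X_t)$.

### 2.3 Problem formulation: robustness of a heuristic

Following Müller (1997), we measure errors with test functions that are preserved by the dynamics.

**Definition 1** A set $\mathfrak G^i$ of functions on $\hat{\mathsf S}^i$ is *stable* for arm $i$ if the following hold.

1. It is closed and convex, contains $0$, and is closed under adding constants and taking pointwise maxima.
2. For every action $a$ and every family $(g_w)$ in $\mathfrak G^i$ indexed by the values of $W^i$, it contains the function

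$$x\mapsto \hat r^i(x,a)+\gamma\,\mathbb E\big[g_{W^i}(F^i(x,a,W^i))\big]. \tag{2}$$

**Definition 2** The *errors of arm $i$* with respect to $\mathfrak G^i$ are

$$e^i_\pm=\sup_{s,\,a,\,g\in\mathfrak G^i}\ \pm\Big[r^i(s,a)-\hat r^i(\phi^i(s),a)+\gamma\big(\tilde p^i(\cdot\mid s,a)-\hat p^i(\cdot\mid\phi^i(s),a)\big)g\Big].$$

Thus $e^i_-$ measures how much worse the true arm can be than the nominal arm in one step, and $e^i_+$ measures how much better it can be. Neither involves the heuristic, the set $\mathsf A$ or the other arms.

We also use the usual error measures

$$\varepsilon^i=\sup_{s,a}|r^i(s,a)-\hat r^i(\phi^i(s),a)|,\qquad \delta^i_{\rm TV}=\sup_{s,a}d_{\rm TV}\big(\tilde p^i(\cdot\mid s,a),\hat p^i(\cdot\mid\phi^i(s),a)\big),$$

and define $\delta^i_{\rm W}$ in the same way with $d_{\rm W}$.

**Problem 1** Using only the nominal model and calls to $\hat\mu$, construct an efficient policy whose true value falls below $\hat V^{\hat\mu}\circ\phi$ by at most a sum of single-arm errors.

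### 2.4 The steered policy

Consider two copies of the nominal system, started at $\boldsymbol x_0=\boldsymbol x$ and $\boldsymbol z_0=\boldsymbol z$. They share their actions and their noise:

$$\boldsymbol a_t\sim\hat\mu(\cdot\mid\boldsymbol z_t),\qquad x^i_{t+1}=F^i(x^i_t,a^i_t,W^i_t),\qquad z^i_{t+1}=F^i(z^i_t,a^i_t,W^i_t). \tag{3}$$

The heuristic sees only the second copy, and rewards are collected only from the first. Define the *score*

$$U(\boldsymbol x,\boldsymbol z)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\hat r(\boldsymbol x_t,\boldsymbol a_t)\Big].$$

Copies that start together stay together, so

$$U(\boldsymbol z,\boldsymbol z)=\hat V^{\hat\mu}(\boldsymbol z). \tag{4}$$

Fix $\theta\in(0,1]$ and $\eta\in(0,1)$, and set

$$B=\frac n{1-\gamma},\qquad T=\Big\lceil\frac{\ln(8B/\theta)}{1-\gamma}\Big\rceil,\qquad N=\Big\lceil\frac{32B^2}{\theta^2}\ln\frac{6KB^2}{\eta}\Big\rceil .$$

**Definition 3** The *steered policy* $\pi$ keeps a reported state $\boldsymbol Z_t$, with $\boldsymbol Z_0=\boldsymbol X_0$, and plays $\boldsymbol A_t\sim\hat\mu(\cdot\mid\boldsymbol Z_t)$. Let $\kappa^i_t$ be the joint law of the pair

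$$\big(F^i(X^i_t,A^i_t,W^i),\ F^i(Z^i_t,A^i_t,W^i)\big).$$

After observing $\boldsymbol X_{t+1}$, the policy chooses $Z^1_{t+1},\dots,Z^n_{t+1}$ in this order. When it reaches arm $i$, define

$$M^i_t(x,z)=\mathbb E\Big[U\big((X^{<i}_{t+1},x,\tilde X^{>i}),(Z^{<i}_{t+1},z,\tilde Z^{>i})\big)\Big], \tag{5}$$

where the expectation is only over independent pairs $(\tilde X^j,\tilde Z^j)\sim\kappa^j_t$, $j>i$. The policy then takes three steps.

1. For each $z\in\hat{\mathsf S}^i$, estimate $M^i_t(X^i_{t+1},z)$ by the average return of $N$ independent runs of (3), each of length $T$. Let $z^*$ have the largest estimate.
2. Draw a default report $Y$ from the conditional law of the second coordinate of $\kappa^i_t$, given that the first equals $X^i_{t+1}$. If that event has probability zero, put $Y=X^i_{t+1}$.
3. If the estimate for $z^*$ exceeds the estimate for $Y$ by more than $\theta/2$, put $Z^i_{t+1}=z^*$. Otherwise put $Z^i_{t+1}=Y$.

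In (5), the states of the later arms are simulated even though they have been observed. This keeps the function $M^i_t$ independent of the new state of arm $i$, which the proof requires.

### 2.5 Main results

Define the simulation error

$$\mathcal E_{\rm sim}=\eta+\frac{\gamma\theta}{1-\gamma}\sum_{i\in[n]}\delta^i_{\rm TV}.$$

**Theorem 1** *In the setting of Sects. 2.1 and 2.2, let $\pi$ be the steered policy of any heuristic $\hat\mu$. It makes at most $1+nKNT$ calls per period. For every true model, every choice of stable sets $\mathfrak G^i$ and every initial state $\boldsymbol s$,*

$$V^\pi(\boldsymbol s)\ \ge\ \hat V^{\hat\mu}(\phi(\boldsymbol s))-\frac1{1-\gamma}\sum_{i\in[n]}e^i_- -\mathcal E_{\rm sim} \tag{6}$$

*and*

$$V^*(\boldsymbol s)-V^\pi(\boldsymbol s)\ \le\ \hat V^*(\phi(\boldsymbol s))-\hat V^{\hat\mu}(\phi(\boldsymbol s))+\frac1{1-\gamma}\sum_{i\in[n]}(e^i_-+e^i_+)+\mathcal E_{\rm sim}. \tag{7}$$

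See Sect. 4.3 for the proof.

We say that $\pi$ has *accuracy* $\eta$ if $\theta=(1-\gamma)\eta/n$. In that case $\mathcal E_{\rm sim}\le2\eta$ in every true model. The number of calls and simulator steps per period is then polynomial in $n$, $K$, $1/(1-\gamma)$ and $1/\eta$.

The next result shows that both the repeated calls and the memory are needed. A *black-box policy* knows the nominal arms, learns about the heuristic only through calls, and plays only actions that a call has returned. This last restriction is natural when only the heuristic knows which actions are feasible. Such a policy is *memoryless* if, in period $t$, it uses only $t$, $\boldsymbol X_t$, fresh randomness and the calls of that period.

**Theorem 2** *Let $0<\delta\le1/8$ and $\mathsf A=\{0,1\}^n$. Consider either of the following classes of black-box policies.*

*(a) Policies that make at most $\delta^4n^2/4000$ calls per period, where $n\ge100/\delta^2$.*

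*(b) Memoryless policies that make at most $\frac13e^{\delta n/3}$ calls per period.*

*There are four-state nominal arms and an initial state $\boldsymbol s$ with the following property. For every policy $\pi'$ in the class, there are a randomized heuristic $\hat\mu$ and a true model on the same states, with $\varepsilon^i=0$ and $\delta^i_{\rm TV}\le\delta$ for all $i$, such that*

$$V^{\pi'}(\boldsymbol s)\le\hat V^{\hat\mu}(\boldsymbol s)-\gamma n/20 .$$

See Appendix A for the proof.

### 2.6 Instance independent bounds

**Definition 4** Given a metric $d^i$ on $\hat{\mathsf S}^i$, nominal arm $i$ is *$(\mathrm L^i_r,\mathrm L^i_F)$-Lipschitz* if, for all $x,x',a$,

$$|\hat r^i(x,a)-\hat r^i(x',a)|\le \mathrm L^i_r\,d^i(x,x'),\qquad \mathbb E\,d^i\big(F^i(x,a,W^i),F^i(x',a,W^i)\big)\le \mathrm L^i_F\,d^i(x,x'). \tag{8}$$

For states on the real line and the inverse transform simulator, the expectation in (8) equals the Wasserstein distance between the two transition laws.

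**Proposition 1** In Theorem 1, both $e^i_-$ and $e^i_+$ may be replaced by either of the following.

(a) $\varepsilon^i+\gamma\delta^i_{\rm TV}/(1-\gamma)$, for any arm.

(b) $\varepsilon^i+\gamma \mathrm L^i\delta^i_{\rm W}$, where $\mathrm L^i=\mathrm L^i_r/(1-\gamma \mathrm L^i_F)$, for a Lipschitz arm with $\gamma \mathrm L^i_F<1$.

Suppose instead that every arm satisfies the hypothesis of (b) with the expectation in (8) replaced by $d_{\rm W}(\hat p^i(\cdot\mid x,a),\hat p^i(\cdot\mid x',a))$, as in Sinha and Mahajan (2025). Then the bounds in (b) hold for a variant of $\pi$ that uses the metrics $d^i$ and makes no more calls.

For example, with $\theta=1$, every heuristic and every true model satisfy

$$V^\pi(\boldsymbol s)\ \ge\ \hat V^{\hat\mu}(\phi(\boldsymbol s))-\sum_{i\in[n]}\Big[\frac{\varepsilon^i}{1-\gamma}+\frac{2\gamma\,\delta^i_{\rm TV}}{(1-\gamma)^2}\Big]-\eta . \tag{9}$$

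For fixed $K$ and $\gamma$, this takes $O(n^3\log n\,\log(n/\eta))$ calls per period. Taking $\delta=(1-\gamma)^2/100$ in Theorem 2 shows that a black-box policy satisfying (9) needs $\Omega(n^2)$ calls, and $e^{\Omega(n)}$ calls if it is memoryless.

### 2.7 Discussion of the results

#### 2.7.1 Comparison with certainty equivalence

Inequality (7) bounds the increase in the optimality gap, which is the sensitivity studied by Sinha and Mahajan (2025). Their bounds concern certainty equivalence, whereas ours concern the steered policy.

If every arm has total variation error $\delta$, their instance independent bound has order $n^2\delta$, and (9) has order $n\delta$. The change of policy is necessary for this improvement. Take $\delta=10/\sqrt n$ with $n$ large. By Theorem 2(a), certainty equivalence can lose $\Omega(n)$, while (9) limits the loss of $\pi$ to $O(\sqrt n)$.

Theorem 1 holds for every $n$ and needs no indexability. If the model is exact, steering costs at most $\eta$, and the number of calls grows only logarithmically in $1/\eta$. Hence even an exponentially small nominal gap can be preserved in polynomial time. Given bounds on the single-arm errors, the right side of (9) can be evaluated by simulating the heuristic from the initial state.

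#### 2.7.2 The robust formulation

Suppose that the state spaces are finite and totally ordered and that $\phi$ is the identity. Call a nominal arm *monotone* if, for each $a$, the reward $\hat r^i(x,a)$ is nondecreasing in $x$ and the law $\hat p^i(\cdot\mid x,a)$ is stochastically nondecreasing in $x$.

Call the nominal model *least favorable* in a family $\mathcal A$ if it belongs to $\mathcal A$ and every member satisfies two conditions: $r^i\ge\hat r^i$, and $p^i(\cdot\mid x,a)$ stochastically dominates $\hat p^i(\cdot\mid x,a)$ for all $i,x,a$.

**Proposition 2** Suppose that the nominal arms are monotone and that the nominal model is least favorable in $\mathcal A$. With the inverse transform simulator and accuracy $\eta$,

$$\sup_{\pi'}\inf_{\mathcal A}V^{\pi'}(\boldsymbol s)=\hat V^*(\boldsymbol s),\qquad \inf_{\mathcal A}V^\pi(\boldsymbol s)\ge\hat V^{\hat\mu}(\boldsymbol s)-2\eta .$$

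Thus any additive or multiplicative guarantee of a heuristic for the nominal problem carries over to the robust problem, up to $2\eta$. The hypothesis covers total variation balls of radius $\delta$ around monotone arms. The least favorable kernel is obtained by replacing each transition distribution function $G$ by $\min\{1,G+\delta\}$.

#### 2.7.3 A bound that does not grow with the number of arms

When few arms earn a reward in each period, a sum over all arms may be too large. It can be avoided if the errors take the form of contamination.

**Proposition 3** Fix $\delta\in(0,1)$. For every heuristic, there is a steered policy of accuracy $\eta$, built on nominal arms with at most $2K$ states, with the following property. If

$$r^i(s,a)\ge\hat r^i(\phi^i(s),a),\qquad \tilde p^i(x\mid s,a)\ge(1-\delta)\,\hat p^i(x\mid\phi^i(s),a)\qquad\text{for all } i,s,a,x,$$

then its true value is at least the nominal value of $\hat\mu$ at discount factor $\gamma(1-\delta)$, minus $2\eta$.

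This policy uses $\delta$. If the total nominal reward per period is at most $m$, its loss is at most $\gamma\delta m/(1-\gamma)^2+2\eta$, for every $n$.

#### 2.7.4 Average reward

**Proposition 4** Suppose that every nominal arm is Lipschitz with $\mathrm L^i_F<1$. Put $\bar{\mathrm L}^i=\mathrm L^i_r/(1-\mathrm L^i_F)$ and $\Lambda=\sum_i\bar{\mathrm L}^i\operatorname{diam}(\hat{\mathsf S}^i)$. Suppose that, in the nominal model, $\hat\mu$ has a constant gain $\hat J$ and a bias function of span at most $b$. Let $\pi$ have accuracy $\eta$ and use the discount factor $\gamma=1-\eta/(1+b+\Lambda)$. Then, in every true model,

$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E^\pi[R_t]\ \ge\ \hat J-\sum_{i\in[n]}\big(\varepsilon^i+\bar{\mathrm L}^i\delta^i_{\rm W}\big)-3\eta .$$

No mixing or stability assumption is made on the true system. The bias span affects only the running time.

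#### 2.7.5 Interacting arms and dependent errors

Definition 3 also makes sense when $F^i(\boldsymbol x,\boldsymbol a,W^i)$ and $\hat r(\boldsymbol x,\boldsymbol a)\in[0,n]$ depend on the whole state and action. We still assume that the noises are independent. Write $F=(F^1,\dots,F^n)$ and $\boldsymbol d=\sum_i d^i$.

Let the true system be any controlled process with bounded rewards $R_t$. Let $q^i_t$ be the conditional law of $X^i_{t+1}$ given the history through $\boldsymbol A_t$ and given $X^{<i}_{t+1}$. Let $\hat p^i_t$ be the law of $F^i(\boldsymbol X_t,\boldsymbol A_t,W^i)$.

**Proposition 5** Suppose that (8) holds for $(\hat r,F,\boldsymbol d)$ with constants $\mathrm L_r$ and $\mathrm L_F<1/\gamma$. Suppose also that, almost surely, $R_t\ge\hat r(\boldsymbol X_t,\boldsymbol A_t)-\varepsilon$ and $d_{\rm W}(q^i_t,\hat p^i_t)\le\delta^i$ for all $t$ and $i$. With accuracy $\eta$,

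$$V^\pi(\boldsymbol s)\ \ge\ \hat V^{\hat\mu}(\phi(\boldsymbol s))-\frac1{1-\gamma}\Big[\varepsilon+\frac{\gamma \mathrm L_r}{1-\gamma \mathrm L_F}\sum_{i\in[n]}\delta^i\Big]-2\eta .$$

The errors may vary over time and may be chosen adversarially. The hypothesis concerns conditional laws, so it is stronger than closeness of the marginals.

## 3 Some illustrative examples

### 3.1 An example in which the Whittle index policy is fragile

Let $n=2m$, allow $m$ activations per period, and fix $h\in(0,1/2)$. Every arm starts in a state with no reward and receives one job in period 1. Activating a job pays its value and sends the arm to an absorbing state with no reward.

Half of the arms are *patient*. Their job has value $1-h$ and waits until it is served. The others are *perishable*. They have two job states, with values $1$ and $1-2h$, and the job disappears after period 1 under either action. A perishable job has value $1$ in the nominal model and value $1-2h$ in the true model.

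With a charge $\lambda$ per activation, it is optimal to serve a job when $\lambda$ is below its value and to stay passive when $\lambda$ is above it. In the other states the threshold is $0$. So the arms are indexable, and the Whittle index of a job is its value.

In the nominal model, the index policy serves the perishable jobs first and earns $m(\gamma+\gamma^2(1-h))$. In the true model, it serves the patient jobs first and earns only $m\gamma(1-h)$. The loss is at least $m\gamma^2$, however small $h$ is.

Now put the two perishable job states at distance $2h$, and all other pairs of distinct states at distance $1$. All arms are $(1,1)$-Lipschitz, with $\varepsilon^i=0$. The error $\delta^i_{\rm W}$ is $2h$ for perishable arms and $0$ for patient arms. By Proposition 1, the steered index policy loses at most $2m\gamma h/(1-\gamma)^2+2\eta$ at accuracy $\eta$.

### 3.2 An example in which the bound is attained

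Let each arm have states $\{0,1\}$, with $\hat r^i(x,a)=x$ and $\hat p^i(1\mid x,a)=1-\ell+\ell x$, where $0\le\ell<1$. In the true model, lower each reward by $\varepsilon$, and lower each probability of moving to state $1$ by $\delta\le1-\ell$.

The nominal arms are $(1,\ell)$-Lipschitz. Under any policy, the difference $\Delta_t$ between the nominal and true mean states satisfies $\Delta_0=0$ and $\Delta_{t+1}=\ell\Delta_t+\delta$. Therefore every policy loses exactly

$$\frac n{1-\gamma}\Big[\varepsilon+\frac{\gamma\delta}{1-\gamma\ell}\Big].$$

This is the error term in (6) under Proposition 1(b). No policy can improve that term, even one that knows the true model.

### 3.3 Machine maintenance

Consider the large example of Sinha and Mahajan (2025, Sect. 3.2.2), with $n=100$ and $\gamma=0.9$. A passive machine in state $s\in[0,1]$ costs $\xi^is$ and moves uniformly to $[s,1]$. A repair has a fixed cost and resets the machine.

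The nominal model has $H=100$ cells. A passive machine moves uniformly to a higher cell, and we let the last cell be absorbing under the passive action. Adding $1$ to all rewards puts them in $[0,1]$. The constants are

$$\varepsilon^i=\frac{\xi^i}{2H},\qquad \delta^i_{\rm W}\le\frac1{2H},\qquad \mathrm L^i_r=\xi^i,\qquad \mathrm L^i_F=\frac12,$$

and their instance has $\sum_i\varepsilon^i=0.2203$.

With the inverse transform simulator, the nonincreasing functions with Lipschitz constant at most $\xi^i/0.55$ form a stable set. The true next cell is stochastically no larger than the nominal one. Hence $e^i_-\le\varepsilon^i$ and $e^i_+\le(1+0.9/0.55)\varepsilon^i$.

Apart from $\mathcal E_{\rm sim}$, the steered version of any heuristic therefore falls below its nominal value by at most $2.21$, and its optimality gap grows by at most $8.02$. Sinha and Mahajan report $34.07$ for the growth of the gap of the unsteered Whittle index policy, using an estimated Lipschitz constant.

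## 4 Proof of main result

### 4.1 Roadmap of the proof

The score $U(\boldsymbol x,\boldsymbol z)$ can be very irregular in $\boldsymbol z$. It is regular in $\boldsymbol x$, because $\boldsymbol x$ has no influence on the actions in (3). This regularity survives averaging and maximization, so it is inherited by

$$g^i_t(x)=\max_z M^i_t(x,z).$$

Under the nominal law, the mean of $g^i_t$ is at least the current score, because the default report is always available. Under the true law, the mean changes little, because $g^i_t$ is regular. We add these changes over arms and periods.

### 4.2 Preliminary results

We prove the first lemma in the general setting of Sect. 2.7.5. Let $\mathcal F_t$ be generated by the true history and the variables of the policy through $\boldsymbol A_t$. Let $\Psi_t=U(\boldsymbol X_t,\boldsymbol Z_t)$, and let $\kappa_tU$ be the mean of $U$ under $\kappa^1_t\otimes\dots\otimes\kappa^n_t$.

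The lemma uses only three properties of the construction.

**(P1)** The first marginal of $\kappa^i_t$ is $\hat p^i_t$.

**(P2)** $\mathbb E[\Psi_t]\le\mathbb E[\hat r(\boldsymbol X_t,\boldsymbol A_t)+\gamma\,\kappa_tU]$.

**(P3)** The estimates in Step 1 always have error at most $B$. Given everything that precedes them, they all have error at most $\theta/4$, except with probability at most $\eta/(3B^2)$.

Property (P1) holds by definition. Property (P2) holds with equality, by conditioning on the first step of (3). For (P3), all returns lie in $[0,B]$, and truncation introduces a bias of at most $\gamma^TB\le\theta/8$. By Hoeffding's inequality, one of the averages deviates from its mean by more than $\theta/8$ with probability at most $2K\exp(-N\theta^2/(32B^2))\le\eta/(3B^2)$.

**Lemma 1** Define

$$D_t=\hat r(\boldsymbol X_t,\boldsymbol A_t)-R_t+\gamma\sum_{i\in[n]}\Big[(\hat p^i_t-q^i_t)g^i_t+\theta\,d_{\rm TV}(\hat p^i_t,q^i_t)\Big].$$

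Then

$$\mathbb E[\Psi_t]\le\mathbb E[R_t+\gamma\Psi_{t+1}+D_t]+(1-\gamma)\eta . \tag{10}$$

Consequently,

$$V^\pi(\boldsymbol s)\ge\hat V^{\hat\mu}(\phi(\boldsymbol s))-\sum_{t\ge0}\gamma^t\,\mathbb E[D_t]-\eta . \tag{11}$$

**Proof** Fix $t$. Put $m_0=\kappa_tU$ and $m_i=M^i_t(X^i_{t+1},Z^i_{t+1})$. By (5),

$$\kappa^i_tM^i_t=m_{i-1},\qquad m_n=\Psi_{t+1}. \tag{12}$$

Let $\mathcal H_i$ be generated by $\mathcal F_t$ and the pairs $(X^j_{t+1},Z^j_{t+1})$, $j\le i$. The functions $M^i_t$ and $g^i_t$ are $\mathcal H_{i-1}$-measurable. The reports $Z^{<i}_{t+1}$ depend only on $\mathcal F_t$, on $X^{<i}_{t+1}$ and on fresh random numbers. Therefore the conditional law of $X^i_{t+1}$ given $\mathcal H_{i-1}$ is $q^i_t$.

Condition on $\mathcal H_{i-1}$ and on $X^i_{t+1}=x$. Abbreviate $M=M^i_t$, $g=g^i_t$ and $Z=Z^i_{t+1}$. First suppose that all estimates have error at most $\theta/4$.

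- If Step 3 selects $z^*$, then $M(x,Z)\ge M(x,Y)$ and $M(x,Z)\ge g(x)-\theta/2$.
- Otherwise $Z=Y$, and its estimate is within $\theta/2$ of the largest estimate. Hence $M(x,Z)\ge g(x)-\theta$.

In both cases,

$$M(x,Z)\ge\max\{M(x,Y),\,g(x)-\theta\}. \tag{13}$$

For arbitrary estimates, (P3) still gives $M(x,Z)\ge g(x)-2B-\theta/2\ge g(x)-3B$. So (13) fails by at most $3B$, and it fails with probability at most $\eta/(3B^2)$.

Define

$$f(x)=\max\{\mathbb E[M(x,Y)],\ g(x)-\theta\},$$

where $Y$ is drawn as in Step 2 for the observation $x$. We have shown that

$$\mathbb E[m_i\mid\mathcal H_{i-1}]\ge q^i_tf-\eta/B. \tag{14}$$

If $x$ has law $\hat p^i_t$, then $(x,Y)$ has law $\kappa^i_t$, by (P1). Thus (12) gives $\hat p^i_tf\ge m_{i-1}$. Also $g-\theta\le f\le g$, so $\operatorname{span}(f-g)\le\theta$. By (1),

$$\begin{aligned}q^i_tf&=\hat p^i_tf-(\hat p^i_t-q^i_t)g-(\hat p^i_t-q^i_t)(f-g)\\&\ge m_{i-1}-(\hat p^i_t-q^i_t)g-\theta\,d_{\rm TV}(\hat p^i_t,q^i_t).\end{aligned}$$

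Substitute this in (14), take expectations and sum over $i$. Since $n\eta/B=(1-\gamma)\eta$, combining the result with (P2) gives (10).

Finally, multiply (10) by $\gamma^t$ and sum over $t$. The process $\Psi_t$ is bounded, and $\Psi_0=\hat V^{\hat\mu}(\phi(\boldsymbol s))$ by (4). This gives (11). □

We now return to independent arms. An *$i$-section* of a function of $\boldsymbol x$ is the function of $x^i$ obtained by fixing all other coordinates.

**Lemma 2** Let $\mathfrak G^i$ be stable for arm $i$. Then:

(a) $g^i_t\in\mathfrak G^i$ for every $t$ and every realization.

(b) Every $i$-section of $\hat V^*$ belongs to $\mathfrak G^i$.

**Proof** (a) Let $u^i_k(x,\boldsymbol z)$ be the expected discounted reward of arm $i$ during the first $k$ periods of (3), when $x^i_0=x$ and $\boldsymbol z_0=\boldsymbol z$. It does not depend on the other coordinates of $\boldsymbol x_0$.

We show by induction that $u^i_k(\cdot,\boldsymbol z)\in\mathfrak G^i$ for all $\boldsymbol z$. This is clear for $u^i_0=0$. Conditioning on the first action and the first noise gives

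$$u^i_{k+1}(x,\boldsymbol z)=\sum_{\boldsymbol a}\hat\mu(\boldsymbol a\mid\boldsymbol z)\Big[\hat r^i(x,a^i)+\gamma\,\mathbb E\big[g_{\boldsymbol a,W^i}(F^i(x,a^i,W^i))\big]\Big],$$

where

$$g_{\boldsymbol a,w}=\mathbb E\big[u^i_k(\cdot,\boldsymbol z_1)\mid\boldsymbol a_0=\boldsymbol a,\ W^i_0=w\big].$$

Each $g_{\boldsymbol a,w}$ is in $\mathfrak G^i$ by convexity. Each bracket is then in $\mathfrak G^i$ by (2), and so is their average. This completes the induction.

Since $\mathfrak G^i$ is closed, it contains $u^i(\cdot,\boldsymbol z)=\lim_ku^i_k(\cdot,\boldsymbol z)$. Now $U(\boldsymbol x,\boldsymbol z)=\sum_ju^j(x^j,\boldsymbol z)$. Hence $M^i_t(\cdot,z)$ is a constant plus a convex combination of functions $u^i(\cdot,\boldsymbol z')$. It belongs to $\mathfrak G^i$, and so does its maximum over $z$.

(b) Run value iteration from $0$, and suppose that all $i$-sections of the current iterate are in $\mathfrak G^i$. Fix a joint action and the states of the other arms. The one-step lookahead value is a constant plus a function of the form (2). In that function, $g_w$ is an average of $i$-sections and does not depend on $w$. Maximizing over joint actions completes the induction, and closedness gives the claim for the limit. □

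### 4.3 Proof of Theorem 1

Each period uses at most $nKN$ runs of length $T$, and one more call for the action. This gives the count of calls.

For independent arms, $q^i_t=\tilde p^i(\cdot\mid S^i_t,A^i_t)$ and $\hat p^i_t=\hat p^i(\cdot\mid X^i_t,A^i_t)$. By Lemma 2(a) and Definition 2,

$$D_t\le\sum_{i\in[n]}\big(e^i_-+\gamma\theta\,\delta^i_{\rm TV}\big). \tag{15}$$

Substituting in (11) proves (6).

For (7), fix $(\boldsymbol s,\boldsymbol a)$ and abbreviate $\tilde p^i=\tilde p^i(\cdot\mid s^i,a^i)$ and $\hat p^i=\hat p^i(\cdot\mid\phi^i(s^i),a^i)$. Replacing one factor at a time gives

$$\Big(\bigotimes_i\tilde p^i-\bigotimes_i\hat p^i\Big)\hat V^*=\sum_i(\tilde p^i-\hat p^i)v^i .$$

Here $v^i$ is an average of $i$-sections of $\hat V^*$, so $v^i\in\mathfrak G^i$ by Lemma 2(b). Definition 2 and the nominal Bellman equation now give

$$\sum_ir^i(s^i,a^i)+\gamma\Big(\bigotimes_i\tilde p^i\Big)\hat V^*\le\hat V^*(\phi(\boldsymbol s))+\sum_ie^i_+ .$$

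Iterating this inequality along any policy yields $V^*(\boldsymbol s)\le\hat V^*(\phi(\boldsymbol s))+\sum_ie^i_+/(1-\gamma)$. Together with (6), this proves (7). □

### 4.4 Proof of Proposition 1

The sets $\{g:\operatorname{span}(g)\le1/(1-\gamma)\}$ and $\{g:\operatorname{Lip}(g)\le \mathrm L^i\}$ satisfy the first condition of Definition 1. For the second condition, compare (2) at two states using the same noise.

In the first case, the difference is at most $1+\gamma/(1-\gamma)=1/(1-\gamma)$. In the second, it is at most $(\mathrm L^i_r+\gamma \mathrm L^i\mathrm L^i_F)\,d^i(x,x')=\mathrm L^id^i(x,x')$. Both sets are therefore stable, and (1) gives (a) and (b).

For the last assertion, let $\kappa^i_t$ be an optimal Wasserstein coupling of $\hat p^i(\cdot\mid X^i_t,A^i_t)$ and $\hat p^i(\cdot\mid Z^i_t,A^i_t)$. Replace the score by

$$U(\boldsymbol x,\boldsymbol z)=\hat V^{\hat\mu}(\boldsymbol z)-\sum_i\mathrm L^id^i(x^i,z^i).$$

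In Step 1, estimate the contribution of the first term by $N$ runs of length $T$, and compute that of the second term exactly. Then (4), (P1) and (P3) hold as before. Property (P2) follows from the policy evaluation equation for $\hat V^{\hat\mu}$ and the inequality

$$\hat r^i(z,a)-\hat r^i(x,a)+\gamma \mathrm L^i\,d_{\rm W}\big(\hat p^i(\cdot\mid x,a),\hat p^i(\cdot\mid z,a)\big)\le \mathrm L^id^i(x,z).$$

Each $g^i_t$ is a maximum of $\mathrm L^i$-Lipschitz functions, so Lemma 1 gives (6). Lemma 2(b) used (2) only with $g_w$ independent of $w$, and the weaker hypothesis suffices for that case. Hence (7) holds as well. □

### 4.5 Proofs of Propositions 2–5

**Proof of Proposition 2** For a monotone arm, the inverse transform simulator is nondecreasing in $x$. The nondecreasing functions therefore form a stable set. With this set, $e^i_-\le0$ for every member of $\mathcal A$, and (6) gives the second claim.

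The robust value is at most $\hat V^*$, because the nominal model belongs to $\mathcal A$. For the reverse inequality, apply the second claim to an optimal nominal policy and let $\eta\to0$. □

**Proof of Proposition 3** Add a flag in $\{0,1\}$ to each nominal arm. In each period, flag $1$ changes to $0$ with probability $\delta$, independently of everything else, and flag $0$ is absorbing. Multiply the reward of the arm by its flag. Map the true state $s$ to $(\phi^i(s),1)$, and let the heuristic ignore the flags.

The flags are independent of the states and actions. So, when all flags start at $1$, the value of the heuristic in this model equals its original nominal value at discount factor $\gamma(1-\delta)$.

Consider the functions $g$ for which $g(\cdot,0)$ is a constant $g_0$ and $g(\cdot,1)\ge g_0$. Since $\hat r^i\ge0$, they form a stable set. The hypothesis gives

$$\tilde p^i(\cdot\mid s,a)\,g(\cdot,1)\ \ge\ (1-\delta)\,\hat p^i(\cdot\mid\phi^i(s),a)\,g(\cdot,1)+\delta g_0 .$$

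The right side is the mean of $g$ under the modified nominal kernel. Thus $e^i_-\le0$, and (6) applies. □

**Proof of Proposition 4** The $\bar{\mathrm L}^i$-Lipschitz functions form a stable set for every $\gamma$. By (4) and the proof of Lemma 2(a), $U(\boldsymbol x,\boldsymbol z)\ge\hat V^{\hat\mu}(\boldsymbol z)-\Lambda$.

Let $P$ be the nominal transition matrix under $\hat\mu$, and let $v$ be the bias function. The expected one-period reward is $\hat J+v-Pv$. Hence

$$\hat V^{\hat\mu}=\frac{\hat J}{1-\gamma}+v-(1-\gamma)\sum_{t\ge0}\gamma^tP^{t+1}v\ \ge\ \frac{\hat J}{1-\gamma}-b .$$

By the choice of $\gamma$, it follows that $(1-\gamma)\Psi_t\ge\hat J-\eta$. Inequalities (10) and (15) now give

$$\mathbb E[R_t]\ge\hat J-\sum_i\big(\varepsilon^i+\bar{\mathrm L}^i\delta^i_{\rm W}\big)-3\eta+\gamma\,\mathbb E[\Psi_t-\Psi_{t+1}].$$

Average over $t<\tau$. The last term telescopes, and its average tends to zero because $\Psi_t$ is bounded. □

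**Proof of Proposition 5** Put $\mathrm L=\mathrm L_r/(1-\gamma \mathrm L_F)$, and let $U_k$ be the score truncated after $k$ periods. Then

$$U_{k+1}(\boldsymbol x,\boldsymbol z)=\mathbb E\big[\hat r(\boldsymbol x,\boldsymbol a)+\gamma\,U_k\big(F(\boldsymbol x,\boldsymbol a,\boldsymbol W),F(\boldsymbol z,\boldsymbol a,\boldsymbol W)\big)\big],\qquad \boldsymbol a\sim\hat\mu(\cdot\mid\boldsymbol z).$$

Since $\mathrm L_r+\gamma \mathrm L\mathrm L_F=\mathrm L$, induction shows that $U_k(\cdot,\boldsymbol z)$ is $\mathrm L$-Lipschitz for every $\boldsymbol z$. The same then holds for $U(\cdot,\boldsymbol z)$, for $M^i_t(\cdot,z)$ and for $g^i_t$. Therefore $D_t\le\varepsilon+\gamma \mathrm L\sum_i\delta^i+n\theta$, and (11) gives the result. □

## 5 Conclusions

For finite nominal arms and state-independent constraints, the sensitivity of a heuristic to model error can be separated from its design. Any Markov heuristic can be steered, in polynomial time per period, so that it keeps its nominal value up to single-arm errors and a small simulation error.

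The cost is a large amount of simulation, and we have not tested the policy numerically. The worst-case number of calls needed lies between $\Omega(n^2)$ and $\tilde O(n^3)$, and its exact order remains open. Constraints that depend on the state also remain to be treated.

## A Proof of Theorem 2

In both parts, every arm starts in a state $\circ$, visits one of two states in period 1, and then enters an absorbing state. Rewards are earned only in period 1. We average over a random instance, so the stated loss is attained by at least one instance.

### A.1 Part (a)

The argument follows Assouad's method (see Tsybakov, 2009).

**The instance.** The two middle states are $\pm1$. In the nominal model they are equally likely under either action. An arm earns $1$ if it is active in state $+1$ or passive in state $-1$, and earns $0$ otherwise. For $\boldsymbol z\in\{\pm1\}^n$, let $\boldsymbol a(\boldsymbol z)$ activate exactly the arms with $z^i=+1$.

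Draw $\boldsymbol u$ uniformly from $\{\pm1\}^n$. In the true model, $X^i=X^i_1$ has mean $2\delta u^i$ under either action, so $\delta^i_{\rm TV}=\delta$.

Let $\psi(y)$ be the projection of $\pi(y-\frac12)$ onto $[0,\pi/2]$. In this subsection, $\pi$ denotes the usual constant. A call at $\boldsymbol z\in\{\pm1\}^n$ *succeeds* with probability

$$\cos^2\psi\big(\langle\boldsymbol u,\boldsymbol z\rangle/(\delta n)\big)$$

and then returns $\boldsymbol a(\boldsymbol z)$. Failed calls, and calls at all other inputs, return $\boldsymbol 0$.

Success is certain if $\langle\boldsymbol u,\boldsymbol z\rangle\le\delta n/2$ and impossible if $\langle\boldsymbol u,\boldsymbol z\rangle\ge\delta n$. By Hoeffding's inequality, the nominal value is at least $\gamma n(1-e^{-\delta^2n/8})\ge0.999\gamma n$.

**What a good policy must find.** We may reveal $\boldsymbol X$ to the policy at the start and tell it whether each call succeeds. It makes at most $Q\le\delta^4n^2/2000$ calls in periods 0 and 1 together.

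Let $E$ be the event that one of these calls succeeds at an input that differs from $\boldsymbol X$ in at most $n/10$ coordinates. On $E$, let $I$ be the set of differing coordinates for the first such call. Otherwise let $I=\emptyset$.

The vector $\boldsymbol X$ is uniform. The variables $v^i=u^iX^i$ are independent of each other and of $\boldsymbol X$, and have mean $2\delta$. Put $\bar v^i=v^i-2\delta$. On $E$, we have $\sum_iv^i-2\sum_{i\in I}v^i<\delta n$ and $|I|\le n/10$. Therefore

$$2\sum_{i\in I}\bar v^i>0.6\,\delta n+\sum_{i\in[n]}\bar v^i\qquad\text{on }E .$$

Since $\mathbb E|\sum_i\bar v^i|\le\sqrt n$, it follows that

$$2\,\mathbb E\Big[\sum_{i\in I}\bar v^i\Big]\ge0.6\,\delta n\,\mathbb P(E)-\sqrt n. \tag{16}$$

**What the calls reveal.** Fix $\boldsymbol X$, all $v^j$ with $j\ne i$, and the random numbers of the policy. Changing $v^i$ changes the angle $\psi$ of any call by at most $\omega=2\pi/(\delta n)$.

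The Bhattacharyya coefficient of Bernoulli laws with parameters $\cos^2\psi$ and $\cos^2\psi'$ is $\cos(\psi-\psi')$. By successive conditioning, the coefficient of the two laws of the whole transcript is at least $\cos^Q\omega$. Their total variation distance is thus at most $(1-\cos^{2Q}\omega)^{1/2}\le\omega\sqrt Q$. Hence

$$\mathbb E\big[\bar v^i\,\mathbb 1\{i\in I\}\big]=\frac{1-4\delta^2}2\Big[\mathbb P(i\in I\mid v^i=1)-\mathbb P(i\in I\mid v^i=-1)\Big]\le\frac{\omega\sqrt Q}2 .$$

Summing over $i$ and using (16),

$$\mathbb P(E)\le\frac{2\pi\sqrt Q}{0.6\,\delta^2n}+\frac1{0.6\,\delta\sqrt n}\le0.41 .$$

**The loss.** Outside $E$, every action returned by a successful call earns less than $0.9n$. The action $\boldsymbol 0$ earns more than $0.9n$ with probability at most $e^{-0.32n}$. The average true value is therefore at most

$$\gamma n\big[0.9+0.1(0.41+e^{-0.32n})\big]\le0.942\,\gamma n .$$

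This is below the nominal value by more than $\gamma n/20$. □

### A.2 Part (b)

**The instance.** The two middle states are $0$ and $1$. In the nominal model, action $a$ moves an arm from $\circ$ to state $a$. In the true model, the arm moves to $1-a$ with probability $\delta$. In period 1, an arm earns $1$ if its action equals its state, and earns $0$ otherwise.

Let $c_1,\dots,c_J$ be independent uniform words in $\{0,1\}^n$, where $J=\lceil2^{n/2}\rceil$. If the input is one of these words, the heuristic returns it. Otherwise it returns $c_j$ for a uniform index $j$. Its nominal value is $\gamma n$.

**An ideal experiment.** Let $Q\ge1$ bound the number of calls per period. Number the calls of period 0 by $1,\dots,Q$ and those of period 1 by $Q+1,\dots,2Q$. Draw independent uniform words $w_1,\dots,w_{2Q}$. In the ideal experiment, call $k$ returns its input if that word was returned earlier in the same period. Otherwise it returns $w_k$.

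To couple this with the real experiment, draw independent uniform indices $j_1,\dots,j_{2Q}\in[J]$ and independent uniform words $c'_1,\dots,c'_J$. Put $c_j=w_k$ for the first $k$ with $j_k=j$, and $c_j=c'_j$ if there is no such $k$. The words $c_j$ are then independent and uniform, and they are independent of the indices. Let the real heuristic use $j_k$ in call $k$.

The two experiments agree unless one of the following events occurs, with inputs taken from the ideal experiment.

1. Two of the indices coincide. This has probability at most $2Q^22^{-n/2}$.
2. An input equals some $c'_j$. This has probability at most $2QJ2^{-n}\le4Q2^{-n/2}$.
3. An input equals some $w_k$ that has not yet been revealed. This has probability at most $4Q^22^{-n}$.
4. An input in period 1 equals one of $w_1,\dots,w_Q$.

For the last event, note that $\boldsymbol X_1=w_k\oplus\boldsymbol\zeta$ for some $k\le Q$, where $\boldsymbol\zeta$ is an independent vector of Bernoulli$(\delta)$ bits. Fix $k$ and run the period-1 policy on $w_k\oplus\boldsymbol\zeta$.

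Because the policy is memoryless, its inputs depend on $w_1,\dots,w_Q$ only through that vector. Given the vector, each of these words takes any specified value with probability at most $(1-\delta)^n$. A union bound over $k$, the $Q$ inputs and the $Q$ words bounds the probability of event 4 by $Q^3e^{-\delta n}$.

**The loss.** In the ideal experiment, the action in period 1 is one of $w_{Q+1},\dots,w_{2Q}$, and these words are independent of $\boldsymbol X_1$. By Hoeffding's inequality, it earns at least $3n/4$ with probability at most $Qe^{-n/8}$.

Since $\delta\le1/8$, the five probabilities sum to at most $12Q^3e^{-\delta n}\le4/9$. So the real reward in period 1 is below $3n/4$ with probability at least $5/9$. The average loss is at least $5\gamma n/36>\gamma n/20$. □
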